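# The Number of Subset Posterior Draws Needed for Divide and Conquer Bayesian Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ is split over $J$ machines. Each machine fits a Dirichlet process mixture of normals to its $m=n/J$ observations and reports $S$ posterior draws. The prior may be the original one or the fractional prior of Su (2020). Up to logarithmic factors, we find the minimax rate for estimating a $\beta$-smooth density over all rules that combine the draws. If $S$ is polynomial in $n$, no rule improves on the single-machine rate $m^{-\beta/(2\beta+1)}$. The full-data rate is then attainable if and only if $J$ is at most a power of $\log n$. For larger $J$, the necessary and sufficient order of $\log S$ is $\min\{m,n^{1/(2\beta+1)}\}^{1/2}$, and there is an intermediate phase with rate $(\log S)^{-2\beta}$. For the lower bound we construct two densities that the data on one machine can separate but the draws from all machines cannot. For the upper bound we show that a mixture posterior known to accuracy about $e^{-L}$ determines the empirical characteristic function up to frequency $L^2$.

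**Some Key Words**: Divide and conquer, Dirichlet process mixture, Embarrassingly parallel MCMC, Minimax lower bound, Posterior contraction rate.

## 1 Introduction

Divide and conquer methods for Bayesian computation run one sampler on each subset of the data and merge the output. The merging rule may average the draws (Scott et al., 2016), multiply density estimates built from them (Neiswanger et al., 2014), or reweight them by likelihood values (Nemeth and Sherlock, 2018). The usual aim is to keep the accuracy of the full-data posterior.

Su (2020) brought this approach to density estimation with Dirichlet process mixtures. That method divides the concentration parameter by $J$, raises the bandwidth prior to the power $1/J$, and averages the sampled densities. The modified prior is meant to reduce the bias of each subset posterior, so that averaging can remove the added variance. The rate established there is optimal up to a logarithm for $J\asymp\log n$. For such $J$, however, one machine alone is also optimal up to a logarithm. Su leaves the choice of $J$ open, and conjectures that adaptation requires a nonparametric prior and some control on the growth of $J$. It has thus remained unknown how many machines can be used, and whether a better merging rule would allow more.

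Existing theory might suggest that many machines can be used. In the white noise model with known smoothness, Szabó and van Zanten (2019) showed that a fractional Gaussian prior and one draw per machine give the full-data rate. When messages can be designed freely, about $n^{1/(2\beta+1)}$ bits per machine suffice for density estimation (Zaman and Szabó, 2022). Unknown smoothness causes difficulties. Szabó and van Zanten (2019) showed that a distributed marginal likelihood method oversmooths, and Szabó and van Zanten (2022) and Cai and Wei (2022) studied the communication cost of adaptation. Remedies include splitting the data spatially (Szabó et al., 2023) and adding a round of communication (Kal et al., 2025). On the computational side, de Souza et al. (2022) illustrated how merging rules fail when the tails of subset posteriors are undersampled. These results concern particular rules or limit the number of bits. They do not bound what an arbitrary rule can extract from many exact draws.

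We determine that limit for Dirichlet process mixtures. With logarithmic factors suppressed in both columns, the answer is as follows.

| Draws per machine | Best rate over all merging rules |
|---|---|
| $(\log S)^2\lesssim m^{1/(2\beta+1)}$ | $m^{-\beta/(2\beta+1)}$ |
| $m^{1/(2\beta+1)}\lesssim(\log S)^2\ll\min\{m,n^{1/(2\beta+1)}\}$ | $(\log S)^{-2\beta}$ |
| $(\log S)^2\gg\min\{m,n^{1/(2\beta+1)}\}$ | $n^{-\beta/(2\beta+1)}$ |

The table is the same for the original and the fractional prior. Its first row includes every polynomial sampling budget. In that row, discarding all machines but one is rate optimal.

The square of $\log S$ has a simple origin. A subset posterior visits the bandwidth $1/L$ with probability at least about $e^{-L}$. At that bandwidth, the $L$th term in the Taylor expansion of the log likelihood also has size about $e^{-L}$, and it involves frequencies up to $L^2$. We prove that these frequencies can be read from the draws, and that higher ones can be hidden.

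Section 2 describes the priors and the merging rules. Section 3 states the results and derives the minimax rate, and Section 4 discusses their scope. The longer proofs are in the Appendix, and five auxiliary lemmas are proved in the Supplementary Material.

**Notations.** $\mathrm{DP}(\alpha,G)$ is the Dirichlet process with concentration $\alpha$ and base distribution $G$. The $\mathrm N(0,\sigma^2)$ density is $\phi_\sigma$, and $\phi=\phi_1$. Total variation distance is written $\mathrm{TV}$. For a signed measure $\nu$, $\widehat\nu(\omega)=\int e^{\mathrm i\omega y}\nu(dy)$. Throughout,
$$\ell=\lceil\log n\rceil,\qquad T=4\sqrt\ell,\qquad \mathcal X=[-T,T]^m,\qquad \epsilon_k=k^{-\beta/(2\beta+1)}.$$
The positive constants $c,C$ may change from line to line and depend only on the constants $A,B,\beta$ introduced below. All statements are for $n\ge n_0(A,B,\beta)$. A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$.

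## 2 Model Specification

### 2.1 Dirichlet process mixtures of Normal prior

The observations are independent with density $f_0$ on $\mathbb R$. Machine $j$ holds a vector $\boldsymbol X_j$ of $m$ of them. Every machine uses the prior $\Pi$ given by
$$f=\phi_\sigma*P,\qquad P\sim\mathrm{DP}(\alpha,G),\qquad\sigma\sim\pi(\sigma)\,d\sigma,$$
with $P$ and $\sigma$ independent. Both $\alpha$ and $\pi$ may depend on $n$ and $J$, and $\pi$ may be improper. The two main examples are
$$(\alpha,\pi)=(M,\pi_0)\qquad\text{and}\qquad(\alpha,\pi)=(M/J,\pi_0^{1/J}),\tag{1}$$
where $M$ is fixed, $G$ is normal and $\pi_0$ is an inverse gamma density. The first is the original prior, whose full-data posterior is rate adaptive (Shen et al., 2013). The second is the proposal of Su (2020).

We identify $f$ with the pair $(P,\sigma)$. For $x\in\mathbb R^m$ put
$$\Lambda_x(f)=\prod_{i=1}^m\frac{f(x_i)}{\phi(x_i)},\qquad Z_x(D)=\int_D\Lambda_x\,d\Pi,\qquad \Pi_x(D)=\frac{Z_x(D)}{Z_x},$$
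where $Z_x$ is the integral over the whole parameter space. The $j$th subset posterior is $\Pi_{\boldsymbol X_j}$.

### 2.2 Combined density estimators

Each machine reports $S$ independent draws of $(P,\sigma)$ from its subset posterior, with unlimited precision. A *merging rule* $\widehat f$ is any measurable, possibly randomized, $L_1(\mathbb R)$-valued function of these $JS$ draws. It may depend on the prior and on $\beta$, and its computing time is unrestricted. The estimator of Su (2020), denoted $\bar f$, is the average of the sampled densities.

## 3 Theoretical results

### 3.1 Preliminary definitions

Fix $\beta>0$ and $B>1$, and let $b$ be the largest integer strictly below $\beta$. The norm $\|p\|_{C^\beta}$ is the maximum of $\|p^{(j)}\|_\infty$ for $j\le b$ and the Hölder constant of order $\beta-b$ of $p^{(b)}$. We consider the smooth densities with normal tails
$$\mathcal F=\Big\{f=\phi p:\ \int f=1,\quad p\ge1/B,\quad\|p\|_{C^\beta}\le B\Big\}$$
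and the minimax risk over merging rules
$$\mathcal R(S)=\inf_{\widehat f}\ \sup_{f_0\in\mathcal F}E_{f_0}\|\widehat f-f_0\|_1 .$$
The Hellinger distance between densities is at least half their $L_1$ distance. Our lower bounds therefore also apply to the Hellinger-based loss in Su (2020).

Fix a kernel $K$ whose Fourier transform is smooth, even and $[0,1]$-valued, equals one on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Write $K_k(y)=kK(ky)$. All moments of $K$ of positive order vanish, so $\|K_k*p-p\|_\infty\le Ck^{-\beta}\|p\|_{C^\beta}$.

### 3.2 Main theorems

For a constant $A\ge1$ we use the following assumptions.

(C1) $1/(An)\le\alpha\le A$, and $G$ has a density bounded below by $A^{-1}e^{-Ay^2}$.

(C2) $\pi(\sigma)\le A(1+\sigma)e^{-1/(An\sigma)}$ for all $\sigma>0$, and $\pi\ge1/A$ on $[1,2]$.

(C3) $\pi(\sigma)\ge A^{-1}e^{-A/\sigma}$ for $\sigma\le1$.

(C4) $m\ge n^{1/A}$.

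Both priors in (1) satisfy (C1)–(C3) with one $A$ for all $J\le n$. Since $f\le1/\sigma$, (C2) makes the subset posteriors proper. Condition (C4) allows $J=n^{a}$ for any $a<1$.

We begin with a contraction bound that is uniform in $J$ and $f_0$. Its method is standard, and it also controls the bandwidth.

**Proposition 1.** Under (C1)–(C4), for every $f_0\in\mathcal F$,
$$E_{f_0}\Pi_{\boldsymbol X_1}\Big(\|f-f_0\|_1>C\ell^5\epsilon_m\ \text{ or }\ \sigma\le m^{-1/(2\beta+1)}\ell^{-7}\Big)\le n^{-5}.$$

The first theorem describes what the draws cannot reveal.

**Theorem 1.** Assume (C1), (C2) and (C4). Let $L$ be an integer with $m^{1/(4\beta+2)}\le L\le m^{1/2}\ell^{-5}$, and let $S\le e^L$. There is $f_1\in\mathcal F$ with
$$\|f_1-\phi\|_1\ge cL^{-2\beta}\ell^{-14\beta-4}$$
such that the joint laws of all $JS$ draws under $f_0=\phi$ and under $f_0=f_1$ are within $n^{-4}$ in total variation. This remains true if every machine also reports its log likelihood at each of the $JS$ draws, with independent $\mathrm N(0,e^{-2L})$ errors.

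For the smallest admissible $L$, the quantity $m\|f_1-\phi\|_1^2$ grows like a power of $m$. The raw data on one machine then distinguish the two densities with error tending to zero.

The second theorem describes what the draws do reveal. It makes no assumption on how the data were generated.

**Theorem 2.** Assume (C1)–(C4), and let $L$ be an integer with $\ell^2\le L\le n$.

(a) If $x,x'\in\mathcal X$ and $\mathrm{TV}(\Pi_x,\Pi_{x'})\le\exp(-L\ell^6)$, then
$$\sup_{|\omega|\le L^2}\Big|\sum_{i=1}^me^{\mathrm i\omega x_i'}-\sum_{i=1}^me^{\mathrm i\omega x_i}\Big|\le e^{-L}.\tag{2}$$

(b) If $S\ge\exp(3L\ell^6)$, there is an $\mathcal X$-valued function $\widehat x$ of $S$ draws with the following property. For every $x\in\mathcal X$, when the draws come from $\Pi_x$, inequality (2) holds for $x'=\widehat x$ with probability at least $1-e^{-n}$.

Together these results give the minimax rate. Put
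$$\rho(S)=\max\big[\epsilon_n,\ \min\{\epsilon_m,(\log S)^{-2\beta}\}\big],\qquad\rho(1)=\epsilon_m .$$

**Theorem 3.** Under (C1)–(C4), $c\,\epsilon_n\le\mathcal R(S)\le\ell^C\rho(S)$ for every $S\ge1$. Moreover,
$$\mathcal R(S)\ge\ell^{-C}\rho(S)\quad\text{if }\log S\le m^{1/2}\ell^{-6},\qquad\qquad\mathcal R(S)\le\ell^C\epsilon_n\quad\text{if }\log S\ge m^{1/2}\ell^{10}.$$

*Proof.* The bound $c\epsilon_n$ is classical and holds even with access to the data. It follows from Assouad's lemma (Tsybakov, 2009, Theorem 2.12) for the densities $\phi(y)+ck^{-\beta}\sum_{j=0}^{k-1}\pm\chi_0(ky-j)$. Here $k=\lceil n^{1/(2\beta+1)}\rceil$, and $\chi_0$ is a fixed smooth function supported in $(0,1)$ with integral zero. Neighboring densities have chi-square divergence at most $C/n$ and $L_1$ distance at least $ck^{-\beta-1}$.

If $\log S\le m^{1/2}\ell^{-6}$, apply Theorem 1 with $L=\lceil\max\{\log S,m^{1/(4\beta+2)}\}\rceil$. Every rule has risk at least $(1-n^{-4})\|f_1-\phi\|_1/2$ at one of the two densities. This proves the second lower bound.

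By Proposition 1, a single draw has risk at most $C\ell^5\epsilon_m$. This gives the upper bound when $\log S\le m^{1/(4\beta+2)}$. Otherwise take $L=\min\{\lfloor\log S/(3\ell^6)\rfloor,n\}$ and $k=\min\{L^2,n^{1/(2\beta+1)}\}$. Apply Theorem 2(b) to the draws of each machine, and set
$$\widehat f(y)=1_{[-T,T]}(y)\,\frac1n\sum_{j=1}^J\sum_{i=1}^mK_k(y-\widehat x_{ji}).\tag{3}$$
With probability $1-O(n^{-7})$, every subset lies in $\mathcal X$ and satisfies (2). By Fourier inversion, (3) is then uniformly within $ke^{-L}$ of the same estimator computed from the true data. The usual bias and variance bounds show that the latter has $L_1$ risk at most $CT\{k^{-\beta}+(k/n)^{1/2}\}$. Since $\|\widehat f\|_1\le\|K\|_1$ always, we obtain $\mathcal R(S)\le\ell^C\rho(S)$.

Finally, let $\log S\ge m^{1/2}\ell^{10}$, and use (3) with $L=\lceil m^{1/2}\ell^{7/2}\rceil$ and $k=n^{1/(2\beta+1)}$. The probability that two observations lie within $n^{-5}$ of each other is $O(n^{-3})$. The probability that some interval of length $2/m$ contains more than $\ell^2$ points of one subset is at most $nC^{\ell^2}/(\ell^2)!$, which is negligible. Off these events and the failure event above, Lemma S.5 shows that each $\widehat x_j$ equals $\boldsymbol X_j$ up to a permutation and a negligible error. The same comparison gives risk at most $CT\epsilon_n$. ∎

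Since $\epsilon_m=J^{\beta/(2\beta+1)}\epsilon_n$, Theorem 3 determines the admissible number of machines. With polynomially many draws, the rate $\epsilon_n$ is attainable up to logarithms exactly when $J$ is bounded by a power of $\log n$.

The next result treats the averaged estimator at a fixed density, and the problem of sampling from the full-data posterior.

**Corollary 1.** Assume (C1)–(C4).

(a) Let $\bar f$ be the average of the sampled densities for any $S$, or the average of the exact subset posterior means. Then $\sup_{\mathcal F}E\|\bar f-f_0\|_1\le C\ell^5\epsilon_m$. There is one $f_*\in\mathcal F$, not depending on $n$, under which $\|\bar f-f_*\|_1\ge\ell^{-C}\epsilon_m$ with probability tending to one.

(b) Suppose that $J\ge\ell^{C}$ and $\log S\le\ell^{-C}\min\{m,n^{1/(2\beta+1)}\}^{1/2}$ for a sufficiently large $C$. Consider the full-data posterior under any prior satisfying (C1)–(C3), and any rule that outputs a random density. For some $f_0\in\mathcal F$, the expected total variation distance between that posterior and the law of the output given the data is at least $1/2-o(1)$.

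*Proof.* (a) The upper bound follows from Proposition 1 and convexity. For the lower bound, take
$$f_*(y)=\phi(y)\Big\{1+c_*\sum_{j\ge1}j^{-2}2^{-j\beta}\sin(2^jy)\Big\},$$
which belongs to $\mathcal F$ for small $c_*>0$. For $a,b>0$,
$$\int\phi(y)\sin(ay)\sin(by)\,dy=\tfrac12\{e^{-(a-b)^2/2}-e^{-(a+b)^2/2}\}\ge0 .$$
Hence $\int f_*(y)\sin(2^jy)\,dy\ge cj^{-2}2^{-j\beta}$. Choose the smallest $j$ with $2^j\ge m^{1/(2\beta+1)}\ell^8$, so that this bound is at least $\ell^{-C}\epsilon_m$. A mixture with bandwidth $\sigma$ satisfies $|\int f(y)\sin(2^jy)dy|\le e^{-\sigma^24^j/2}$. Proposition 1 therefore gives $E|\int\bar f(y)\sin(2^jy)dy|\le2n^{-5}$, and Markov's inequality completes the argument.

(b) Theorem 1 supplies $f_1$ with $\|f_1-\phi\|_1\ge\ell^6\epsilon_n$. Consider the set of densities closer to $f_1$ than to $\phi$. By Proposition 1 with $J=1$, its expected full-data posterior mass tends to zero under $\phi$ and to one under $f_1$. The probabilities that the output falls in this set differ by at most $n^{-4}$ between the two cases. ∎

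**Remark 1.** Theorem 1 does not use (C3). It therefore also covers the conjugate inverse gamma prior on $\sigma^2$ and its $1/J$ power.

## 4 Discussions

The restriction $J\asymp\log n$ in Su (2020) is necessary, up to the power of the logarithm. Beyond that range the fractional prior does not remove the subset bias. Replacing the average by another merging rule does not help unless the number of draws is exponential in a power of $m$.

The obstruction lies in the use of draws as messages. An exact subset posterior determines the subset likelihood up to a constant, so it loses no information. Its dependence on fine features of the data is, however, exponentially weak. The estimator (3) needs only the empirical characteristic function up to frequency $n^{1/(2\beta+1)}$, which a machine could report directly. Theorem 2 and Lemma S.5 also show that about $\exp(m^{1/2})$ draws, up to logarithms in the exponent, suffice to recover the observations themselves. Wynne (2025) studies which features of a data set can be reconstructed from a posterior in general.

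The results concern univariate location mixtures, randomly split data and exact independent draws. They do not cover powered likelihoods, as used by Srivastava et al. (2018), or algorithms that transmit cluster allocations and cluster statistics. We have not optimized the logarithmic factors. The rule in Theorem 2(b) serves to show that the lower bound is sharp and is not computationally practical.

## Appendix

For an integer $t$, the *$t$-cells* are the $2t$ intervals $[i/t,(i+1)/t)$ that partition $[-1,1)$. Let $O_t$ be the set of $x\in\mathbb R^m$ that have a coordinate in every $t$-cell. For a mixture $f=\phi_\sigma*P$ write
$$\kappa(y)=f(y)/\phi_\sigma(0)=\int e^{-(y-\mu)^2/(2\sigma^2)}P(d\mu).$$

### A.1 Proof of Proposition 1

We use a corrected mixing density, as in Kruijer et al. (2010) and Scricciolo (2014), and tests built from a kernel estimator, as in Giné and Nickl (2011). Put $k=\lceil m^{1/(2\beta+1)}\rceil$, $t=k\ell^6$ and $\varepsilon=\ell^5(k/m)^{1/2}$. Write $f_0=\phi p$.

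*Step 1: the denominator.* Let $v=(1-k^{-2})^{1/2}$ and $a=kv$. Let $\widetilde K$ have Fourier transform $\widehat K(\omega)e^{\omega^2/2}$, and set $q=\widetilde K_a*p$. Then $q*\phi_{1/a}=K_a*p$. Also $\|q-p\|_\infty\le Ck^{-\min(\beta,1)}$, so $q>0$. The product formula for normal densities gives
$$\int\phi_{1/k}(y-\mu)\phi_v(\mu)q(\mu/v^2)\,d\mu=\phi(y)(K_a*p)(y)=f_0(y)\{1+O(k^{-\beta})\}$$
uniformly in $y$. After normalizing, we obtain a mixture $f^\circ$ with bandwidth $1/k$ and $|f^\circ/f_0-1|\le Ck^{-\beta}$. Thus $E_{f_0}\prod_i(f_0/f^\circ)(X_i)\le(1+Ck^{-2\beta})^m\le e^{Ck}$. By Markov's inequality and Lemma S.3, on $\{\boldsymbol X_1\in\mathcal X\}$ and outside an event of negligible probability,
$$\int\prod_i\frac{f(X_i)}{f_0(X_i)}\,d\Pi(f)\ge e^{-2k\ell^5}.\tag{A.1}$$

*Step 2: a test.* Let $\widetilde f=m^{-1}\sum_iK_{k\ell^8}(\cdot-X_i)$, and let $\|\cdot\|_T$ be the $L_1$ norm on $[-T,T]$. Under any density, $E\|\widetilde f-E\widetilde f\|_T\le C(Tk\ell^8/m)^{1/2}=o(\varepsilon)$. Under $f_0$ the bias in this norm is $o(\varepsilon)$. Under a mixture with $\sigma\ge1/(tT)$ the bias is at most $2T\int_{|\omega|>k\ell^8/2}e^{-\sigma^2\omega^2/2}d\omega$, which is negligible. Changing one observation changes $\widetilde f$ by at most $C/m$ in norm. The bounded differences inequality therefore gives
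$$P_f^m(\|\widetilde f-f\|_T>\varepsilon)\le e^{-ck\ell^{10}}\tag{A.2}$$
for $f=f_0$ and for all these mixtures.

*Step 3: conclusion.* Let $E$ be the set of data in $\mathcal X\cap O_t$ that satisfy (A.1) and $\|\widetilde f-f_0\|_T\le\varepsilon$. Each $t$-cell has $f_0$-mass at least $c/t$, and $m/t\ge n^c$. Hence $P_{f_0}^m(E^c)\le n^{-6}$. For any set $D$, (A.1) and Fubini's theorem give
$$E_{f_0}\{\Pi_{\boldsymbol X_1}(D)1_E\}\le e^{2k\ell^5}\int_DP_f^m(E)\,d\Pi(f).$$
For $D=\{\sigma\le1/(tT)\}$ this is negligible by Lemma S.2. For $D=\{1/(tT)<\sigma\le n^9,\ \|f-f_0\|_T>2\varepsilon\}$ it is negligible by (A.2) and Lemma S.1. On $\mathcal X$, the posterior mass of $\{\sigma>n^9\}$ is negligible by Lemma S.1. Finally, $\|f-f_0\|_1\le2\|f-f_0\|_T+2Bn^{-8}$ and $1/(tT)\ge m^{-1/(2\beta+1)}\ell^{-7}$. ∎

### A.2 Proof of Theorem 1

Hiding a perturbation below the local noise level is an idea used by Szabó and van Zanten (2019, 2022). Here the perturbation may be detectable from the local data, so we must show that the posterior fails to transmit it. We prove that the draws essentially depend on the data through a list of local power sums, and that this list has almost the same law under both densities. Set
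$$s=L\ell,\quad\sigma_1=\frac1{sT},\quad N=4L,\quad w=\frac1{L\ell^3},\quad h=\frac w{8N},\quad r=\frac h{\ell^6},\quad\delta=\Big(\frac r{\ell^5}\Big)^\beta .$$
By (C4), $L$ exceeds every fixed power of $\ell$.

*Step 1: the alternative.* Partition $[-1,1)$ into *blocks* of length $w$. Partition the middle half of each block into *tiles* of length $r$. There are $1/r$ tiles, and we write $x_I$ for the center of tile $I$.

Let $q=\lceil\beta\rceil+1$. Let $\chi$ vanish outside $[-1,1]$, be proportional to $(d/dy)^{\ell^2}(1-y^2)^{\ell^2+q}$ inside, and have supremum norm one. Then $\chi\in C^{\lceil\beta\rceil}(\mathbb R)$, and $\chi$ is orthogonal to all polynomials of degree below $\ell^2$. Markov's inequality for polynomials gives $\|\chi^{(j)}\|_\infty\le(C\ell^4)^j$ for $j\le\lceil\beta\rceil$, and hence $\|\chi\|_1\ge c\ell^{-4}$. Define
$$g(y)=\sum_I\chi\{2(y-x_I)/r\},\qquad f_1=\phi+\delta g .$$
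We have $\int g=0$ and $\|\delta g/\phi\|_{C^\beta}\le C\delta(\ell^4/r)^\beta\to0$, so $f_1\in\mathcal F$. Also $\|f_1-\phi\|_1\ge c\delta\ell^{-4}$, which is the asserted separation. Both densities exceed $1/5$ on $[-1,1]$.

If $U$ is holomorphic and bounded by $U_0$ on the disc $|z-x_I|<r$, Taylor expansion and the vanishing moments give
$$\Big|\int_IgU\Big|\le2rU_0\,2^{-\ell^2}.\tag{A.3}$$

*Step 2: where the posterior lies.* Let
$$\mathcal G=\Big\{f:\ \sigma_1<\sigma\le n^9,\ \text{ and $f$ gives mass at least $1/m$ to every $s$-cell}\Big\}.$$
We claim that, for $f_0\in\{\phi,f_1\}$,
$$P_{f_0}^m\{\Pi_{\boldsymbol X_1}(\mathcal G^c)>e^{-3L}\}\le2n^{-6}.\tag{A.4}$$

Put $v=f_0/\phi$, so that $0\le v\le2$. If $\sigma\ge r$, the function $z\mapsto\phi_\sigma(z-\mu)/\phi(z)$ is bounded by $C/r$ on the discs in (A.3). Therefore
$$\sup_\mu(\phi_\sigma*v)(\mu)\le1+1/m\qquad(\sigma\ge r).\tag{A.5}$$

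Let $E$ consist of those $x\in\mathcal X\cap O_{L^2}$ that have at least $m/(10s)$ coordinates in every $s$-cell and satisfy $\prod_iv(x_i)\le e^{L^2/4}$. Since $m\le L^{4\beta+2}$,
$$E_{f_0}\prod_iv(X_i)\le e^{5m\delta^2}=e^{o(L^2)}.$$
Also $m/s\ge m/L^2\ge\ell^{10}$. The Markov and Chernoff inequalities now give $P_{f_0}^m(E^c)\le n^{-6}$.

For any set $D$,
$$E_{f_0}\{Z_{\boldsymbol X_1}(D)1_E\}=\int_D\int_E\prod_if(x_i)v(x_i)\,dx\,d\Pi(f).\tag{A.6}$$
We bound (A.6) on four sets that cover $\mathcal G^c$, using $\Pi(\sigma\le n^9)\le n^{19}$ from Lemma S.1.

1. For $\sigma\le1/(L^2T)$, bound $\prod_i v(x_i)$ by $e^{L^2/4}$ and apply Lemma S.2 with $t=L^2$ and weight one. The contribution is at most $n^{19}e^{-L^2/4}$.
2. For $1/(L^2T)<\sigma\le\sigma_1$, inequality (A.5) holds. Lemma S.2 with $t=s$ and weight $v$ bounds the contribution by $n^{19}e^{-s/2}$.
3. Suppose that $\sigma_1<\sigma\le n^9$ and that $f$ gives mass below $1/m$ to an $s$-cell $I'$. Then $\int fv\,2^{1_{I'}}\le1+3/m$ by (A.5). Also $1_E(x)\le2^{-m/(10s)}\prod_i2^{1_{I'}(x_i)}$. The contribution is at most $n^{19}e^32^{-m/(10s)}$.
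4. For $\sigma>n^9$, the contribution is at most $e^{-m}$ by Lemma S.1.

The sum is at most $e^{-L\ell/3}$. Since $Z_x\ge n^{-C}$ on $\mathcal X$, Markov's inequality proves (A.4).

*Step 3: the likelihood on $\mathcal G$.* Fix $f\in\mathcal G$ and the center $b$ of a block. There is a point $y$ with $|y-b|\le1/s\le T\sigma$ and $f(y)\ge1/m$. From $(b-\mu)^2\le2(y-\mu)^2+2(y-b)^2$ and Jensen's inequality,
$$\kappa(b)\ge e^{-T^2}\kappa(y)^2\ge e^{-16\ell}(\sigma_1/m)^2\ge e^{-20\ell}.$$

Let $V=(b-\mu)/\sigma$, where $\mu$ has law proportional to $\phi_\sigma(b-\mu)P(d\mu)$. Then $Ee^{V^2/2}=1/\kappa(b)\le e^{20\ell}$, and for complex $\zeta$,
$$f(b+\sigma\zeta)/f(b)=e^{-\zeta^2/2}\,Ee^{-\zeta V}.$$
For $|\zeta|\le1/(100\ell)$, the bound $|V|\le(1+V^2)/2$ and Jensen's inequality yield
$$E|e^{-\zeta V}-1|\le e^{|\zeta|(20\ell+1/2)}-1<1/4 .$$
Thus $\log f(z)-\log f(b)$ is holomorphic and bounded by one for $|z-b|\le\sigma_1/(100\ell)$. This radius exceeds $3w/2$. On the block, the Taylor polynomial of $\log f$ of degree $2N$ therefore has error at most $3^{-2N}\le e^{-8L}$.

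Let $W(x)$ consist of the multiset of observations outside $[-1,1)$, together with the sums $\sum_{i:x_i\in\text{block}}x_i^j$ for all blocks and all $0\le j\le2N$. We have constructed a function $\lambda$ such that
$$\Big|\sum_i\log f(x_i)-\lambda\{f,W(x)\}\Big|\le e^{-7L}\qquad(f\in\mathcal G,\ x\in\mathbb R^m).\tag{A.7}$$

*Step 4: the law of $W$.* We show that the laws of $W(\boldsymbol X_1)$ under $\phi$ and $f_1$ are at negligible total variation distance. Let $H$ be a measurable $[0,1]$-valued function. Replacing the observations one at a time gives
$$E_{f_1}H(W)-E_\phi H(W)=\delta\sum_{i=1}^m\sum_I\int_Ig(y)u_i(y)\,dy .\tag{A.8}$$
Here $u_i(y)$ is the expectation of $H(W)$ when $X_i=y$ and the other observations are independent, each with density $\phi$ or $f_1$.

Fix $i$ and $I$. We split a smooth component from the other observations, following Nummelin (1978) and Bally and Caramellino (2016). Put $\tau=h\ell^{-3}$. For $a\in\{\pm\frac12,\dots,\pm(N-\frac12)\}$, let $p_a$ be the $\mathrm N(x_I+ah,\tau^2)$ density conditioned to lie within $\ell\tau$ of its mean. These densities are bounded by $1/\tau$ and have disjoint supports inside the block containing $I$. Hence $\phi$ and $f_1$ both dominate $(\tau/5)\sum_ap_a$.

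Each of the other observations can therefore be generated in two stages. It receives type $a$ with probability $\tau/5$ and is then drawn from $p_a$. Otherwise it is drawn from a residual density. Since $m\tau\ge\ell^4/32$, the probability that some type is absent is negligible.

Suppose that all types occur, and let $Y_a$ be the first observation of type $a$. Condition on all types and on the values of all observations other than the $Y_a$. The $Y_a$ are then independent with densities $p_a$. For $y\in I$, the value $H(W)$ is a function of the first $2N$ power sums of $y$ and the $Y_a$.

The rescaling $y\mapsto(y-x_I)/h$ transforms these power sums by an invertible affine map, so Lemma S.4 applies. Up to a negligible error, the conditional expectation of $H(W)$ extends to a holomorphic function bounded by $4$ on $|z-x_I|<r$. By (A.3), $r^{-1}\int_Igu_i$ is negligible, uniformly in $H$, $i$ and $I$. Hence (A.8) is negligible.

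*Step 5: conclusion.* Define surrogate draws for machine $j$ by sampling from the distribution proportional to
$$1_{\mathcal G}(f)\exp[\lambda\{f,W(\boldsymbol X_j)\}]\,\Pi(df).$$
By (A.7), this distribution is within $\Pi_{\boldsymbol X_j}(\mathcal G^c)+4e^{-7L}$ of $\Pi_{\boldsymbol X_j}$ in total variation. By (A.4), under either density, all true and surrogate draws can be coupled to agree except with probability at most
$$J\{2n^{-6}+S(e^{-3L}+4e^{-7L})\}\le3n^{-5}.$$
The surrogate draws depend on the data only through $W(\boldsymbol X_1),\dots,W(\boldsymbol X_J)$. By Step 4, their laws under the two densities are at negligible distance. This proves the first assertion.

For the second assertion, note that all surrogate draws lie in $\mathcal G$. Replace each of the $J^2S$ log likelihood values by the corresponding value of $\lambda$. By (A.7), each replacement changes the law of the noisy report by at most $e^{-6L}$. The total change is negligible, and the surrogate output again depends on the data only through the statistics $W$. ∎

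### A.3 Proof of Theorem 2

Put $\eta=\exp(-L\ell^6)$ and $\nu=\sum_i\delta_{x_i'}-\sum_i\delta_{x_i}$. The log density of $\Pi_{x'}$ with respect to $\Pi_x$ is
$$\Delta(f)=\text{constant}+\int\log f\,d\nu .$$
Let $\Phi=\min(|\Delta|,1)$. Since $\Phi\le2|e^\Delta-1|$, the hypothesis of part (a) gives $\int\Phi\,d\Pi_x\le4\eta$.

*Step 1: small bandwidths have enough posterior mass.* Let $\mathcal A=\{n^{-4}\le\sigma\le1/L\}$. By Lemma S.3, every $f$ with $\sigma>1/L$ satisfies $\Lambda_x(f)\le e^{L\ell^5}Z_x(\mathcal A)$. Integrating over $1/L<\sigma\le n^9$, and using Lemma S.1 for the extreme bandwidths, we find
$$\Pi_x(\mathcal A)\ge e^{-2L\ell^5}.$$

For fixed $\sigma\le1$, the Pólya urn representation gives
$$E_{\mathrm{DP}}\prod_jf(x_j)\ \ge\ \frac{\alpha\,(\phi_\sigma*G)(x_i)}{\alpha+m-1}\,E_{\mathrm{DP}}\prod_{j\ne i}f(x_j)\ \ge\ n^{-C}E_{\mathrm{DP}}\prod_{j\ne i}f(x_j).$$
Thus $\Pi_x\{f(x_i)<a\mid\sigma\}\le an^C$ for every $a>0$. On $\mathcal A$ we have $\kappa\ge n^{-4}f$. We can therefore choose $\kappa_0=n^{-C_1}$ so that $\Pi_x\{\min_i\kappa(x_i)<\kappa_0\mid\mathcal A\}\le1/10$, and likewise for $x'$.

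Let $\mathcal A'$ be the part of $\mathcal A$ on which $\kappa\ge\kappa_0$ at all the points $x_i$ and $x_i'$. Then
$$\Pi_x(\mathcal A')\ge0.8\,\Pi_x(\mathcal A)-2\eta\ge\tfrac12e^{-2L\ell^5}.\tag{A.9}$$

*Step 2: adding one component.* Put $u=\kappa_0/(400m)$, and for $z\in[0,1]$ define
$$f_{z,\mu}=\frac{f+uz\,\phi_\sigma(\cdot-\mu)}{1+uz}.$$
If $P\sim\mathrm{DP}(\alpha,G)$, $V\sim\mathrm{Beta}(1,\alpha)$ and $\mu\sim G$ are independent, then $(1-V)P+V\delta_\mu\sim\mathrm{DP}(\alpha,G)$ (Sethuraman, 1994). Substitute $V=uz/(1+uz)$. By (C1), the density of $(z,\mu)$ is at least $n^{-C}$ on $[0,1]\times[-T-1,T+1]$. On that rectangle, $\Lambda_x(f_{z,\mu})\ge(1+u)^{-m}\Lambda_x(f)\ge\Lambda_x(f)/2$. It follows that
$$\int\Big\{\Phi(f)+\int_{|\mu|\le T+1}\int_0^1\Phi(f_{z,\mu})\,dz\,d\mu\Big\}\Pi_x(df)\le n^C\eta .$$
By (A.9), there is an $f\in\mathcal A'$ for which the expression in braces is at most $2n^C\eta e^{2L\ell^5}$. Fix this $f$ for the rest of part (a).

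Since $\nu$ has total mass zero,
$$D_\mu(z):=\Delta(f_{z,\mu})-\Delta(f)=\int\log\Big\{1+\frac{uz\,e^{-(y-\mu)^2/(2\sigma^2)}}{\kappa(y)}\Big\}\nu(dy).$$
By the choice of $u$, the right side is holomorphic and bounded by one for complex $|z|\le100$. For $z\in[0,1]$ we thus have $|D_\mu(z)|\le\Phi(f_{z,\mu})+\Phi(f)$, and so
$$\int_{|\mu|\le T+1}\int_0^1|D_\mu(z)|\,dz\,d\mu\le e^{-L\ell^6/2}.\tag{A.10}$$

*Step 3: the $L$th Taylor coefficient.* Every coefficient of a polynomial $p$ of degree at most $d$ is bounded by $32^d\int_0^1|p|$. To see this, expand $p$ in shifted Legendre polynomials. The $j$th of these is bounded by one on $[0,1]$, has squared $L_2$ norm $1/(2j+1)$, and has coefficients $\pm\binom ji\binom{j+i}i$ of size at most $8^j$. Summing gives the factor $(d+1)^28^d\le32^d$.

Take $d=L\ell^3$. The Taylor polynomial of $D_\mu$ of degree $d$ is within $100^{-d}$ of $D_\mu$ on $[0,1]$. The coefficient of $z^L$ in $D_\mu$ is therefore bounded in absolute value by $32^d\int_0^1|D_\mu|+e^{-d}$. This coefficient equals $\pm L^{-1}u^LH(\mu)$, where
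$$H(\mu)=\int e^{-(y-\mu)^2/(2\varsigma^2)}\,\nu_1(dy),\qquad\varsigma=\sigma/\sqrt L,\qquad\nu_1=\kappa^{-L}\nu .$$

Both $Lu^{-L}$ and the total variation norm of $\nu_1$ are at most $e^{CL\ell}$. Inequality (A.10) now controls the integral of $|H|$ over $|\mu|\le T+1$. The integral over $|\mu|>T+1$ is at most $e^{CL\ell}e^{-1/(2\varsigma^2)}$, and $\varsigma^{-2}\ge L^3\ge L\ell^4$. Together these bounds give
$$\|H\|_1\le e^{-L\ell^3/2}.$$

Put $\Omega=\ell\sqrt L/\varsigma=\ell L/\sigma$, so that $\Omega\ge L^2$. Since $\widehat H(\xi)=\sqrt{2\pi}\,\varsigma\,e^{-\varsigma^2\xi^2/2}\,\widehat\nu_1(\xi)$ and $\varsigma\ge n^{-5}$,
$$|\widehat\nu_1(\xi)|\le n^5e^{2L\ell^2}e^{-L\ell^3/2}\le e^{-L\ell^3/3}\qquad(|\xi|\le2\Omega).\tag{A.11}$$

*Step 4: removing the weight $\kappa^{-L}$.* Write $\kappa^L$ as an $L$-fold integral and use
$$\sum_{j=1}^L(y-\mu_j)^2=L(y-\bar\mu)^2+\sum_{j=1}^L(\mu_j-\bar\mu)^2 .$$
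This produces a positive measure $Q$ of mass at most one such that
$$\kappa(y)^L=\int e^{-(y-\mu)^2/(2\varsigma^2)}Q(d\mu)=\int E\,e^{\mathrm i\xi(y-\mu)}\,Q(d\mu),\qquad\xi\sim\mathrm N(0,\varsigma^{-2}).$$
Since $\nu=\kappa^L\nu_1$, we get $|\widehat\nu(\omega)|\le E|\widehat\nu_1(\omega+\xi)|$. For $|\omega|\le\Omega$, split the expectation at $|\xi|=\Omega$ and apply (A.11):
$$|\widehat\nu(\omega)|\le e^{-L\ell^3/3}+e^{CL\ell}e^{-L\ell^2/2}\le e^{-L}.$$
This proves part (a).

*Step 5: part (b).* The partial derivatives of $x\mapsto\prod_if(x_i)$ are bounded by $\sigma^{-m-1}$, whose prior integral is at most $n^{Cm}$ by (C2). On $\mathcal X$, the prior integral of $\prod_if(x_i)$ is at least $n^{-Cm}$ by Lemma S.1. Hence
$$\mathrm{TV}(\Pi_x,\Pi_y)\le n^{Cm}\max_i|x_i-y_i|\qquad(x,y\in\mathcal X).$$
There is therefore a grid in $\mathcal X$ with at most $e^{n^3}$ points whose posteriors approximate every $\Pi_x$, $x\in\mathcal X$, within $\eta/4$.

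We use the minimum distance method of Yatracos (1985). For each pair $y,y'$ of grid points, consider the set $\{d\Pi_y/d\Pi_{y'}>1\}$. Let $\widehat x$ be a grid point that minimizes the largest discrepancy, over these sets, between its posterior and the empirical distribution of the draws.

By Hoeffding's inequality, the empirical distribution is within $\eta/8$ of $\Pi_x$ on all these sets, except with probability at most $2\exp(2n^3-S\eta^2/32)\le e^{-n}$. On that event, a grid point $y$ with $\mathrm{TV}(\Pi_y,\Pi_x)\le\eta/4$ has discrepancy at most $3\eta/8$, and so does $\widehat x$. Thus $\mathrm{TV}(\Pi_{\widehat x},\Pi_y)\le3\eta/4$ and $\mathrm{TV}(\Pi_{\widehat x},\Pi_x)\le\eta$. Part (a) now applies. ∎

## Supplementary Material: Additional Lemmas

Conditions (C1), (C2) and (C4) are in force. Only Lemma S.3 uses (C3).

**Lemma S.1.** We have $\Pi(\sigma\le n^9)\le n^{19}$. For every $x\in\mathcal X$, $Z_x\ge n^{-C}$ and $Z_x(\sigma\notin[n^{-4},n^9])\le e^{-m}$.

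*Proof.* The first bound is immediate from (C2).

For the second, consider the event that the first stick-breaking weight exceeds $1-1/m$, its atom lies within $n^{-2}$ of zero, and $\sigma\in[1,1+n^{-2}]$. This event has prior mass at least $cm^{-\alpha}n^{-4}$. On it, $f/\phi\ge(1-1/m)(1-CTn^{-2})$ throughout $[-T,T]$, so $\Lambda_x(f)\ge c$.

For the third, use $\Lambda_x(f)\le(e^{8\ell}/\sigma)^m$ and (C2). The integral over $\sigma>n^9$ is at most $2An^{18}(e^8/n)^m$. For $\sigma<n^{-4}$ we have $m\log(e^{8\ell}/\sigma)\le1/(2An\sigma)$, so the integrand is at most $2Ae^{-n^3/(2A)}$. ∎

**Lemma S.2.** Let $t\ge\ell^2$ be an integer and let $\sigma\le1/(tT)$. Suppose that the weight $v:\mathbb R\to[0,2]$ satisfies $\phi_\sigma*v\le1+1/m$ everywhere. Then
$$E_{\mathrm{DP}}\int_{O_t}\prod_if(x_i)v(x_i)\,dx\le e^{-t/2}.$$

*Proof.* Write $E_{\mathrm{DP}}\prod_if(x_i)=E\prod_i\phi_\sigma(x_i-\mu_i)$, where the $\mu_i$ follow the Pólya urn. The number $K_0$ of distinct $\mu_i$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i-1)$. Hence $Ee^{K_0}\le e^{2EK_0}\le n^C$.

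Let $K_1$ count the indices with $|x_i-\mu_i|>\sigma T$. An interval of length $2\sigma T$ meets at most three $t$-cells. So $x\in O_t$ forces $3K_0+K_1\ge2t$, and $1_{O_t}\le e^{K_0+K_1-2t/3}$. Given the $\mu_i$, the integral over $x$ of this upper bound factorizes. Each factor is at most $1+1/m+4e^{-T^2/2}\le1+2/m$. The total is at most $e^2n^Ce^{-2t/3}\le e^{-t/2}$. ∎

The next lemma uses the moment matching argument of Ghosal and van der Vaart (2007), in a form valid for every data set.

**Lemma S.3.** Let $1\le k\le n$, and let $f^\circ$ be any normal location mixture with bandwidth at least $1/k$. For every $x\in\mathcal X$,
$$Z_x\{1/(2k)\le\sigma\le1/k\}\ge e^{-k\ell^5}\Lambda_x(f^\circ).$$

*Proof.* Write $f^\circ=\phi_{1/k}*Q$, and let $Q_1=(1-1/m)Q+m^{-1}\mathrm{Unif}(-T-1,T+1)$. On $[-T,T]$, the density $f^{(1)}=\phi_{1/k}*Q_1$ is at least $\max\{(1-1/m)f^\circ,n^{-2}\}$.

Move the mass of $Q_1$ outside $[-2T,2T]$ to the nearer endpoint. This changes the density on $[-T,T]$ by at most $n^{-7}$. Next cut $[-2T,2T]$ into at most $4Tk+1$ intervals of length at most $1/k$. By Carathéodory's theorem, the measure on each interval can be replaced by at most $\ell^2+1$ atoms with the same moments of orders $0,\dots,\ell^2$. The function $\mu\mapsto\phi_{1/k}(y-\mu)$ is bounded by $k$ on complex discs of radius $1/k$ with real centers. By Taylor expansion, the replacement changes the density by at most $2k2^{-\ell^2}$.

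Partition $\mathbb R$ into intervals of length $n^{-7}$. Let $U_1,\dots,U_H$ be those charged by the discrete measure, with masses $p_1,\dots,p_H$. Then $H\le k\ell^3$. Suppose that
$$P(U_j)\ge(1-1/m)p_j\ \text{ for all }j,\qquad\sigma\in[1/k-n^{-7},1/k].\tag{S.1}$$
For these $\sigma$, the derivatives of $\phi_\sigma(y-\mu)$ in $\mu$ and $\sigma$ are $O(n^2)$. Hence, on $[-T,T]$,
$$f\ge(1-1/m)(f^{(1)}-Cn^{-5})\ge(1-1/m)^3f^\circ,$$
and so $\Lambda_x(f)\ge c\Lambda_x(f^\circ)$.

It remains to bound the prior mass of (S.1). Write $P(U_j)=\Gamma_j/\sum_{i=0}^H\Gamma_i$ with independent gamma variables, where $\Gamma_0$ corresponds to the complement of the $U_j$. All shape parameters are at most $A$, and those with $j\ge1$ are at least $n^{-C}$. Each of the events $\Gamma_0\le n^{-3}$ and $\Gamma_j-p_j\in[n^{-3},2n^{-3}]$ therefore has probability at least $n^{-C}$. Together they imply $\sum_i\Gamma_i\le1+1/m$, and hence the condition on $P$. By (C3), the interval for $\sigma$ has mass at least $cn^{-7}e^{-2Ak}$. The product of these bounds is at least $e^{-Ck\ell^4}$. ∎

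The next lemma shows that noise in neighboring points smooths any function of the power sums. It rests on the classical fact that changing the constant term of a polynomial preserves the lower power sums of its roots.

**Lemma S.4.** Let $1\le N\le n$ and $\psi(y)=(y,y^2,\dots,y^{2N})$. For $a\in\{\pm\frac12,\dots,\pm(N-\frac12)\}$, let the $Y_a$ be independent $\mathrm N(a,\ell^{-6})$ variables conditioned on $|Y_a-a|\le\ell^{-2}$. For every measurable $H:\mathbb R^{2N}\to[0,1]$ there is a function $U$, holomorphic and bounded by $4$ on $|t|<\ell^{-6}$, such that for real $t$ in this disc,
$$\Big|EH\Big\{\psi(t)+\sum_a\psi(Y_a)\Big\}-U(t)\Big|\le CNe^{-\ell^2/32}.$$

*Proof.* Let $\mathcal Y=\{y\in\mathbb R^{2N}:\max_a|y_a-a|<\ell^{-2}/2\}$. For $y\in\mathcal Y$ put $Q_y(z)=z\prod_a(z-y_a)$. We repeatedly use $\sum_a|a|^{-1}\le C\ell$ and $\sum_{b\ne a}|a-b|^{-1}\le C\ell$.

Since $\prod_a|a|=\frac12(N-\frac12)\prod_{j=1}^{N-1}(j^2-\frac14)\le N!(N-1)!/2$, every complex $t$ with $|t|<\ell^{-6}$ satisfies
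$$|Q_y(t)|\le\ell^{-6}\prod_a(|a|+\ell^{-2})\le\ell^{-6}N!(N-1)!\,.$$
On the circle $|z-y_a|=8\ell^{-6}/|a|$ we have $|z|\ge|a|/2$ and
$$\prod_{b\ne a}|z-y_b|\ge\prod_{b\ne a}(|a-b|-2\ell^{-2})\ge\tfrac12N!(N-1)!\,.$$
Thus $|Q_y(z)|\ge2\ell^{-6}N!(N-1)!$ on that circle.

By Rouché's theorem, $Q_y-Q_y(t)$ has exactly one root $z_a=z_a(t,y)$ inside each of these $2N$ disjoint circles. Its remaining root is $t$. The roots are simple, so they are analytic in $(t,y)$, and they are real when $t$ is real. Newton's identities give
$$\psi(t)+\sum_a\psi(z_a)=\sum_a\psi(y_a).\tag{S.2}$$
The radii of the circles give
$$\max_a|z_a-y_a|\le16\ell^{-6},\qquad\sum_a|z_a-y_a|\le C\ell^{-5}.\tag{S.3}$$

Define
$$p(z)=\prod_a\phi_{\ell^{-3}}(z_a-a),\qquad D(t,y)=\prod_{a<b}\frac{y_b-y_a}{z_b-z_a}.$$
By (S.3),
$$|p(z)|\le p(y)\exp\Big(\ell^4\sum_a|z_a-y_a|\Big)\le2p(y),\qquad|D(t,y)|\le\exp\Big(C\ell\sum_a|z_a-y_a|\Big)\le2 .$$
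Therefore
$$U(t)=\int_{\mathcal Y}H\Big\{\sum_a\psi(y_a)\Big\}\,p\{z(t,y)\}\,D(t,y)\,dy$$
is holomorphic and bounded by $4$.

Now let $t$ be real. The first $2N$ power sums determine an ordered vector of $2N$ points, so (S.2) shows that $y\mapsto z(t,y)$ is injective. Differentiating (S.2) shows that its Jacobian is a ratio of Vandermonde determinants, namely $D(t,y)>0$. A change of variables gives
$$U(t)=\int_{z(t,\mathcal Y)}H\Big\{\psi(t)+\sum_a\psi(z_a)\Big\}p(z)\,dz .$$

The image $z(t,\mathcal Y)$ contains every $z^*$ with $\max_a|z_a^*-a|\le\ell^{-2}/4$. Indeed, by (S.3), the continuous map $y\mapsto z^*+y-z(t,y)$ sends the closed cube of radius $16\ell^{-6}$ about $z^*$ into itself, so Brouwer's theorem gives a fixed point. The $p$-mass outside this set of $z^*$ is at most $4Ne^{-\ell^2/32}$. The effect of conditioning the $Y_a$ is bounded by the same quantity. ∎

**Lemma S.5.** Suppose that $L^2\ge m\ell^7$ and that $x,x'\in\mathcal X$ satisfy (2). Suppose also that the $x_i$ are at least $n^{-5}$ apart, and that no closed interval of length $2/m$ contains more than $\ell^2$ of them. Then, after a permutation, $\max_i|x_i-x_i'|\le\theta$, where $\theta=2e^{-\ell^4/20}$.

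*Proof.* For $b\in\mathbb R$ and an index set $I$ with $|I|\le\ell^2$, let
$$F(y)=e^{-m^2\ell^6(y-b)^2/2}\prod_{i\in I}\sin^2(y-x_i).$$
The first factor is $Ee^{\mathrm i\xi(y-b)}$ with $\xi\sim\mathrm N(0,m^2\ell^6)$. The product is a trigonometric polynomial of degree at most $2\ell^2$ whose coefficients have absolute sum at most one. Hence (2) gives
$$\Big|\sum_iF(x_i')-\sum_iF(x_i)\Big|\le e^{-L}+2m\Pr(|\xi|>L^2-2\ell^2)\le e^{-\ell^7}.\tag{S.4}$$
Also $F\ge0$, and $F(y)\le e^{-\ell^6/8}$ whenever $|y-b|\ge1/(2m)$.

First take $b=x_j'$ and $I=\{i:|x_i-b|\le1/m\}$. Then (S.4) gives $F(b)\le me^{-\ell^6/8}+e^{-\ell^7}\le e^{-\ell^6/10}$. So $I$ is nonempty, and one of the factors $\sin^2(b-x_i)$ is at most $e^{-\ell^4/10}$. Every coordinate of $x'$ is therefore within $\theta$ of a coordinate of $x$.

Next suppose that some $x_j$ has no coordinate of $x'$ within $\theta$. Take $b=x_j$ and $I=\{i\ne j:|x_i-b|\le1/m\}$. Separation gives $F(x_j)\ge e^{-C\ell^3}$. Each coordinate of $x'$ is within $\theta$ of some $x_i$ with $i\ne j$, so $F$ is at most $\max(\theta^2,e^{-\ell^6/8})=\theta^2$ there. Since $m\theta^2+e^{-\ell^7}<e^{-C\ell^3}$, this contradicts (S.4).

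Each of the $m$ disjoint intervals $[x_j-\theta,x_j+\theta]$ thus contains a coordinate of $x'$, and hence exactly one. ∎
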